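# Query Complexity of Derivative-Free Optimization without an Objective Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies optimization from noisy pairwise comparisons when the preferences are convex but may contain cycles, so that no objective function represents them. We show that the optimal rate of convergence is the same as for a smooth, strongly convex function. Under the noise model of Jamieson, Nowak and Recht with exponent $\kappa>1$, it is $T^{-1/(2(\kappa-1))}$ after $T$ comparisons, up to logarithms and a polynomial in the dimension $n$. This holds on every convex body and requires no smoothness, strong convexity or transitivity. When the noise is bounded ($\kappa=1$), we show that $n^{2+o(1)}\,\mathrm{polylog}(1/\epsilon)$ comparisons give accuracy $\epsilon$. The exponent 2 cannot be improved even for a convex function whose values are observed exactly. The same bounds hold for saddle points of convex-concave functions.

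## 1 Introduction

When a system is tuned by asking people which of two settings they prefer, the answers are all that is observed. The usual analysis supposes that they come from a hidden objective function. Jamieson, Nowak and Recht [1] found the optimal rate of convergence when this function is smooth and strongly convex and close calls are answered unreliably. They asked whether constraints can be handled, and whether the rate survives without smoothness and strong convexity.

The existence of the function is a stronger assumption than any of these. The majority preference of a panel can have cycles, and cycles have also been reported for individuals [2]. It has long been known that convex preferences have a best alternative even when they are intransitive [3, 4]. However, the usual ways of finding it no longer apply. A sequence of improvements can return to its starting point, and a tournament among the points visited need not select a good one.

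We show that the two basic exponents of the problem are nevertheless unchanged. One algorithm attains the rate of [1] in the number of comparisons, without knowing the noise parameters. In the transitive case this answers both questions above. A second algorithm attains the optimal exponent of the dimension under bounded noise.

## 2 Problem formulation and background

Let $K\subset\mathbb R^n$, $n\ge2$, be a known convex body. A *convex preference* is a function $\varphi:K\times K\to[-1,1]$ that is convex in its second argument and satisfies $\varphi(x,y)=-\varphi(y,x)$. It is therefore concave in its first argument. We say that $x$ *beats* $y$ if $\varphi(x,y)>0$. The error of a point is the largest margin by which it is beaten:
$$G(x)=\sup_{y\in K}\varphi(y,x).$$
The function $G$ is convex and nonnegative. If $\varphi(x,y)=f(y)-f(x)$, then $G(x)=f(x)-\inf f$.

**Comparison Oracle.** For $x,y\in K$ an algorithm can observe an independent sign $C(x,y)\in\{-1,1\}$. If $\varphi(x,y)\neq0$, then
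$$\mathbb P\big(C(x,y)=\operatorname{sign}\varphi(x,y)\big)\ \ge\ \tfrac12+\min\{\delta_0,\ \mu|\varphi(x,y)|^{\kappa-1}\},\tag{1}$$
where $0<\delta_0\le1/2$, $\mu>0$ and $\kappa\ge1$. Ties are answered by a fair coin.

This is the oracle of [1] with $\varphi(x,y)$ in place of $f(y)-f(x)$. Since (1) is only an inequality, the size of $\varphi$ cannot be estimated from the answers. We count queries and place no limit on computation.

Representing a preference by a skew-symmetric function goes back to Shafer [4]. The bilinear case is Fishburn's model of choice among lotteries [5], which underlies Nash learning from human feedback [6]. A useful example is $\varphi(x,y)=x_1y_2-x_2y_1$ on the unit disc. Here $G(x)=\|x\|$, yet every point other than the origin is beaten by half of the disc, and all points on an open ray from the origin win and lose the same comparisons.

Earlier rates for convex optimization from comparisons rely on transitivity. Saha, Koren and Mansour [7] allow general transfer functions. In our notation they need about $\epsilon^{-4(\kappa-1)}$ queries for smooth convex functions, and $\epsilon^{-2(\kappa-1)}$ under strong convexity. Scheinberg and Xiong [8] work directly with a preference relation, which they assume to be transitive and noiseless. Without noise, $\widetilde O(n^2)$ queries suffice to minimize a convex function from values [9], or a smooth one from comparisons [10]. With noisy values, the rate $\mathrm{poly}(n)/\sqrt T$ is known for all bounded convex functions [11].

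Cutting-plane methods for equilibrium problems use more information than we have. Accuracy certificates [12] average the iterates with weights that depend on gradient magnitudes. Anagnostides, Farina, Sandholm and Zhang [13] avoid averaging by querying a second point, at which a Lipschitz operator strictly separates the iterate from the solutions.

We borrow this use of a second point from [13]. We also borrow from Lee, Sidford and Vempala [9] the idea of differentiating a gauge at a random point to obtain a cut. The new ingredients are (i) a pair of coupled cutting-plane methods in which every unresolved comparison can be tolerated, and (ii) a dimension reduction that shares one search for a best response among many candidates.

## 3 Main results

Throughout, $c$ and $C$ are positive absolute constants, and $O(\cdot)$ hides only absolute constants.

### 3.1 Query complexity of the comparison oracle

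The lower bounds already hold for objective functions. They are essentially known, and we state them for comparison.

**Theorem 1.** *Let $K$ be the unit ball.*

*(a) Let $\kappa>1$ and $100\mu^2T\ge1$. For every algorithm making $T$ queries, there are a convex preference and an oracle for which $G(\hat x)\ge\frac12(100\mu^2T)^{-1/(2(\kappa-1))}$ with probability at least $1/3$.*

*(b) For large $n$ and $\epsilon\le cn^{-1/2}$, achieving $G(\hat x)\le\epsilon$ with probability $1/2$ requires $cn^2/\log n$ queries, even without noise.*

**Theorem 2.** *Let $\kappa>1$ and $\zeta,\delta\in(0,1/4)$. Put*
$$\ell=\log(n/\zeta),\qquad M=\lceil Cn^4\ell^6\log(1/\delta)\rceil,\qquad \beta=\sqrt{4M\log(4M/\delta)/T}.$$
*There is an algorithm that is given only $K,T,\zeta,\delta$ and makes at most $T$ queries, with the following guarantee. For every convex preference, if $\beta\le\delta_0$, then with probability at least $1-\delta$*
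$$G(\hat x)\ \le\ Cn^9\ell\,\max\big\{\zeta,\ (\beta/\mu)^{1/(\kappa-1)}\big\}.$$

With $\zeta=\exp(-\log^2T)$, a single algorithm therefore has error
$$\widetilde O\Big(n^9\,(n^4/T)^{\frac1{2(\kappa-1)}}\Big)$$
for every $\kappa>1$ and all large $T$. Here $\widetilde O$ hides logarithms and the oracle parameters. This matches Theorem 1(a) in $T$. We do not claim that the power of $n$ is optimal.

**Theorem 3.** *Let $\kappa=1$, $\mu\le\delta_0$ and $\epsilon,\delta\in(0,1/4)$. There is an algorithm that, given $\mu$, achieves $G(\hat x)\le\epsilon$ for every convex preference with probability at least $1-\delta$. It makes $O(\mu^{-2}M\log(M/\delta))$ queries, where*
$$M=n^2\,2^{O(\sqrt{\log n})}\log^8(n/\epsilon)\log(1/\delta).$$

By Theorem 1(b), the complexity at accuracy $n^{-A}$ is thus $n^{2+o(1)}$ for every fixed $A>1/2$, with or without transitivity.

### 3.2 Query complexity of the function comparison and evaluation oracles

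**Corollary 1.** *Suppose that only the function comparison oracle of [1] is available, with ties answered by a fair coin. The bounds of Theorems 2 and 3 hold for*

*(a) the error $f(\hat x)-\inf f$ of any convex $f:K\to[0,1]$;*

*(b) the duality gap $\sup_vF(\hat u,v)-\inf_uF(u,\hat v)$ of any convex-concave $F:U\times V\to[0,1]$ on a product of convex bodies.*

*Proof.* For (a), take $\varphi(x,y)=f(y)-f(x)$. For (b), take $\varphi((u,v),(u',v'))=F(u',v)-F(u,v')$. This is a convex preference whose error is the duality gap. Comparing $F$ at $(u,v')$ and $(u',v)$ implements (1). ∎

Comparing two evaluations with Gaussian noise gives $\kappa=2$ [1, Appendix A]. So in both problems, comparisons achieve the rate $T^{-1/2}$ up to logarithms, and by [1, Theorem 3] evaluations can do no better.

## 4 Lower bounds

*Proof of Theorem 1.* Part (a) is a two-point version of the argument in [1]. Let $\theta=\frac12(100\mu^2T)^{-1/(2(\kappa-1))}$ and $\varphi_\pm(x,y)=\pm\theta(y_1-x_1)$, and let (1) hold with equality. Every answer has bias at most $p=1/(10\sqrt T)$. The two transcript laws therefore have KL divergence at most $16Tp^2$, and total variation distance below $1/3$. Since $G_\pm(x)=\theta(1\pm x_1)$, every output has error at least $\theta$ under one of the two preferences. Hence one of the two failure probabilities is at least $1/3$.

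For (b), Zhang, Zhang, Qi and Lin [14] consider convex functions on the unit ball with a universal Lipschitz constant. They prove that, for large $n$, a randomized algorithm needs $cn^2/\log n$ exact values to reach accuracy $n^{-1/2}$ with probability $1/2$. Rescale these functions by a constant, and note that two values simulate a comparison. ∎

## 5 Upper bounds

By John's theorem we may assume $B(0,1)\subset K\subset B(0,n)$. We may also assume that $\varphi$ is $L$-Lipschitz in each argument, with $L=2/\theta$, at the cost of $2\theta$ in the error. Indeed, a convex function with values in $[-1,1]$ has this Lipschitz constant on $(1-\theta)K$, and concavity gives $\varphi(y,x)\le\varphi((1-\theta)y,x)+2\theta$. So we restrict to $(1-\theta)K$ and rescale. We take $\theta=\zeta$ for Theorem 2 and $\theta=\epsilon/4$ for Theorem 3.

The minimax theorem and $\varphi(y,y)=0$ now give a point $x^*$ with $G(x^*)=0$. For every $y$, it lies in the closed convex set of points that $y$ does not beat,
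$$W(y)=\{z\in K:\varphi(y,z)\le0\}.$$

### 5.1 Making comparisons reliable

A *test with tolerance $\Delta$* of a pair $x,y$ either reports correctly that one point beats the other, or is undecided. It may be undecided only if $|\varphi(x,y)|\le\Delta$. When a test reports a winner, we say that the winner is *seen to beat* the other point. Tests with $\Delta=0$ are *exact*.

To implement a test, average $R$ answers and report a winner if the average has absolute value at least $\beta$, where $\beta\le\delta_0$. By Hoeffding's inequality, the average differs from its mean by less than $\beta$, except with probability $2e^{-R\beta^2/2}$. Outside that event the test has tolerance $(\beta/\mu)^{1/(\kappa-1)}$ if $\kappa>1$. It is exact if $\kappa=1$ and $\beta=\mu$.

Both of our algorithms give a correct output whenever their tests are valid. Each also has a bound $M_0$ on its expected number of tests, however the valid outcomes are chosen. Restart the algorithm after every $2M_0$ tests. Then $M=2M_0\lceil\log_2(2/\delta)\rceil$ tests produce an output with probability at least $1-\delta/2$. If $R\ge2\beta^{-2}\log(4M/\delta)$, all of them are valid with probability at least $1-\delta/2$. For Theorem 2 we take $R=\lfloor T/M\rfloor$.

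It therefore suffices to prove the following two statements.

**Theorem 4.** *With tests of unknown tolerance $\Delta\ge\zeta$, an expected $O(n^4\ell^6)$ tests find a point with $G=O(n^9\ell\Delta)$.*

**Theorem 5.** *An expected $n^22^{O(\sqrt{\log n})}\log^8(n/\epsilon)$ exact tests find a point with $G\le\epsilon/2$.*

The optimal rate in $T$ comes from the fact that the error in Theorem 4 is linear in $\Delta$.

### 5.2 Cutting planes from comparisons

Let $S$ be a compact convex set of dimension between $1$ and $n$. Let $c_S$ and $\Sigma$ be the mean and covariance of the uniform distribution on $S$, and put $\|v\|_S^2=v^\top\Sigma^{-1}v$. Norms, volumes and halfspaces are taken within the affine hull of $S$. A *cut* of $S$ is a halfspace $H$ with $\operatorname{vol}(S\cap H)\le\frac34\operatorname{vol}S$.

**Lemma 1.** *The set $S$ contains $\{\|z-c_S\|_S\le1\}$ and lies in $\{\|z-c_S\|_S\le2n\}$. A halfspace whose boundary is within $\|\cdot\|_S$-distance $1/10$ of $c_S$ is a cut.*

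The first claim is [15, Theorem 4.1]. For the second, a halfspace through the centroid contains at most a fraction $1-1/e$ of the volume [16], and a log-concave density on the line with variance one is at most one [17, Lemma 5.5].

**Lemma 2.** *Let $u_1,\dots,u_n$ be orthonormal for a Euclidean norm $|\cdot|$. If $\psi$ is concave on $K$ and $\psi\ge-t$ at the $2n$ points $b\pm ru_i\in K$, then for all $w\in K$*
$$\psi(w)\le\psi(b)+\frac{\sqrt n\,|w-b|}{r}\,(\psi(b)+t).$$

*Proof.* The hull of these points contains the ball of radius $r/\sqrt n$ about $b$. Apply concavity along the line from the point of this ball opposite to $w$, through $b$, to $w$. ∎

The points that beat a given point may be hard to locate. For a random point, some of them are easy to find.

**Lemma 3.** *Given a cube of half-side $\rho$ in $K$, an expected $O(n)$ tests find points $y,a$ in it with $\varphi(a\pm\frac{\rho}{8n}e_i,\,y)\ge-\Delta$ for all $i$.*

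*Proof.* Draw $y,a$ independently and uniformly from the concentric cube of side $\rho$. Accept if $y$ is not seen to beat any of the $2n$ points. By symmetry, $a\in W(y)$ with probability at least $1/2$. The set $W(y)$ meets each line in an interval. So for each of the $2n$ steps, the probability that $a\in W(y)$ and the step leaves $W(y)$ is at most $1/(8n)$. Each draw is thus accepted with probability at least $1/4$. ∎

Our basic operation, $\mathrm{Probe}(S,x,y,a)$, measures how far $x$ must move toward a reference point $a$ in order to beat an opponent $y$. It either obtains a cut or certifies that the move is short. It uses a resolution $\zeta$. Put $\ell=\log(n/\zeta)$, $N=Cn^4\ell$, and
$$Z=(1-\zeta^2)x^*+\zeta^2\operatorname{conv}\{\pm e_i\}.$$

**Lemma 4.** *Let $S\subset K$, $\|x-c_S\|_S\le1/40$ and $y,a\in K$, and let the tests have tolerance at most $\Delta$, where $\Delta\ge\zeta$. After an expected $O(n\ell^2)$ tests, $\mathrm{Probe}(S,x,y,a)$ returns one of the following.*

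*(i) A cut $H$ of $S$. Consider the points $z\in K$ in the affine hull of $S$ with $\|z-c_S\|_S\le4n$. Any such point outside $H$ lies neither in $W(y)$ nor in $Z$, and satisfies $\varphi(y,z)>\zeta\varphi(a,y)$.*

*(ii) A number $s\in[0,1]$ with $s\,\varphi(a,y)\le N\Delta$. If $s<1$, then $(1-s)x+sa$ beats $y$.*

*If the tests are exact and every point of $(1-\zeta)a+\zeta K$ beats $y$, then $s\le N\zeta$ in (ii), and the expected number of tests is $O(n\ell)$.*

The proof is in Appendix A.

### 5.3 Proof of Theorem 4

The algorithm keeps convex bodies $P,D\subset K$, an *anchor* $a$, and a point $a'$, with three invariants.

* **(I1)** $Z\subset P$.
* **(I2)** Every point that beats $a$ lies in $D$.
* **(I3)** $a'$ beats $a$, and $G(a)\le401n^3(\varphi(a',a)+\Delta)$.

Thus $P$ localizes the solution, and $D$ localizes the challengers of the anchor. Each iteration slides the anchor toward the center of $P$. If the center of $D$ stops beating it, we cut $D$. If a challenger appears outside $D$, we use it to cut $P$. If noise prevents the cut, we exhibit a point of small error.

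Initially $P=D=K$, and $(a,a')$ is the pair given by Lemma 3 for the cube of half-side $n^{-1/2}$ about the origin. Lemma 2 gives the inequality in (I3). If $a'$ is not seen to beat $a$, then $G(a)=O(n^3\Delta)$ and we output $a$.

Within an iteration, let $b=c_D$, let $u_1,\dots,u_n$ be orthonormal for $\|\cdot\|_D$, and put
$$V=\{b\pm u_i/100\},\qquad V'=\{b\pm u_i/200\},\qquad \nu=1/(10n).$$
The body $D$ is the intersection of $K$ with some number $J$ of halfspaces. Write these as $\{A_j\le1\}$, with $A_j$ affine and $A_j(b)=0$. By Lemma 1, $|A_j(w)|\le\|w-b\|_D$. Define
$$D^+=\{w\in K:A_j(w)\le1+\nu\text{ for all }j\}\ \subset\ b+(1+\nu)(D-b).$$
Then $\|w-b\|_D\le4n$ on $D^+$, and every cut $H$ of $D$ satisfies
$$\operatorname{vol}(D^+\cap H)\le(\tfrac34+e^{1/10}-1)\operatorname{vol}D\le\tfrac78\operatorname{vol}D.\tag{2}$$
Call a point $m$ *enclosed* if every point of $V$ beats $m$ and every point that beats $m$ lies in $D^+$. By Lemma 2, an enclosed point satisfies
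$$G(m)\le401n^{3/2}\varphi(b,m).\tag{3}$$

**Lemma 5 (trimming).** *Suppose that (I3) holds, $a'\in D^+$, and we know a point $v\in V$ with $\varphi(v,a)\le2\Delta$. One probe either certifies $G(a)=O(n^4N\Delta)$, or gives a cut of $D$ that contains every point of $D^+$ that beats $a$.*

*Proof.* Let $\lambda=1/(500n)$ and $v'=v+\lambda(v-a')$, so that $\|v'-b\|_D\le1/50$. Call $\mathrm{Probe}(D,v',a,a')$. A cut has the stated property by Lemma 4.

Suppose it returns $s$. If $s\ge\lambda/4$, then $\varphi(a',a)\le4N\Delta/\lambda$. Otherwise $(1-s)v'+sa'$ beats $a$, and $v$ is a convex combination of this point and $a'$, with weight at least $\lambda/4$ on $a'$. Concavity then gives $2\Delta\ge\frac\lambda4\varphi(a',a)$. In both cases (I3) bounds $G(a)$ as claimed. ∎

**Lemma 6 (inspection).** *Given $m\in K$, with $2n$ tests and $O(Jn\log n)$ probes we can certify that $m$ is enclosed, or else obtain one of the following:*

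*(A) a point $v\in V$ with $\varphi(v,m)\le\Delta$;*

*(B) the conclusion $\varphi(b,m)\le80nN\Delta$;*

*(C) a point $w\in D^+$ that beats $m$ and has $A_j(w)\ge1+\nu/4$ for some $j$.*

*Proof.* If some $v\in V$ is not seen to beat $m$, we have (A). Otherwise, for each $j$, start from $S=D^+\cap\{A_j\ge1+\nu/2\}$. While $\operatorname{vol}_nS\ge(\nu/4)^n\operatorname{vol}(\operatorname{conv}V)$, call $\mathrm{Probe}(S,c_S,m,b)$ and apply the resulting cut to $S$. This takes $O(n\log n)$ probes, because $\operatorname{conv}V$ contains a $\|\cdot\|_D$-ball of radius $1/(100\sqrt n)$.

Suppose a probe returns a number $s$. If $s>\nu/8$, we have (B). Otherwise $w=(1-s)c_S+sb$ beats $m$ and $A_j(w)\ge(1-\nu/8)(1+\nu/2)\ge1+\nu/4$, which is (C).

Suppose instead that all $J$ loops finish but $m$ is not enclosed. The points that beat $m$ form a convex set that contains $b$ and leaves $D^+$. So one of them, $w_0\in D^+$, has $A_j(w_0)=1+\nu$ for some $j$. The set $(1-\frac\nu4)w_0+\frac\nu4\operatorname{conv}V$ lies in $W(m)$ and in the initial set $S$ of loop $j$. No cut removes any of it, so that loop could not have finished. ∎

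**One iteration.**

1. If $\operatorname{vol}D<\zeta^n\operatorname{vol}K$, output $a$.
2. If some $v\in V$ is not seen to beat $a$, apply Lemma 5. Either output $a$, or replace $D$ by $D\cap H$ and end the iteration.
3. Let $x=c_P$, and call $\mathrm{Probe}(P,x,y,b)$ for each $y\in V'$. If one call returns a cut, apply it to $P$ and end the iteration. Otherwise let $y$ be the point with the smallest returned number, $s_1$, and put $x'=(1-s_1)x+s_1b$. If $s_1=1$, redefine $y=b$. In either case $\varphi(y,x')\le0$.
4. Put $m_t=(1-t)x'+ta$. The point $m_1=a$ is enclosed. Inspecting $m_0$ gives (A), since $y\in\operatorname{conv}V$. Bisect on $t$, using Lemma 6, to find $s<t\le s+\zeta/(2nL)$ such that $m_t$ is enclosed and inspecting $m_s$ gave (A), (B) or (C). Note that $|\varphi(\cdot,m_s)-\varphi(\cdot,m_t)|\le\Delta$.
5. Act on the outcome at $m_s$.
   * In case (A), set $(a,a')\leftarrow(m_t,b)$ and apply Lemma 5. Either output $a$, or replace $D$ by $D^+\cap H$.
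   * In case (B), output $m_t$.
   * In case (C), call $\mathrm{Probe}(P,x,w,a)$. If it returns a cut, apply it to $P$. If it returns a number $s_2$, output $m_t$.

**Invariants and cost.** Lemma 4 preserves (I1). Lemma 5, the definition of an enclosed point, and (3) preserve (I2) and (I3).

By (2), every iteration that does not stop multiplies the volume of $P$ or of $D$ by at most $7/8$. By (I1) and step 1, there are $O(n\ell)$ iterations, so $J=O(n\ell)$. Each iteration makes $O(\ell)$ inspections, each of expected cost $O(n\ell\cdot n\ell\cdot n\ell^2)$. The total is $O(n^4\ell^6)$ tests.

**Error of the output.** Let $y^*$ maximize $\varphi(\cdot,a)$. If $G(a)>2\zeta$, then every point of $(1-\zeta)y^*+\zeta K$ beats $a$, so step 1 does not stop. An output from Lemma 5 has error $O(n^4N\Delta)$. In case (B), (3) gives error $O(n^{5/2}N\Delta)$.

It remains to treat case (C). The argument has three parts.

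*The move from $x$ to $x'$ costs little against $w$.* Let $d^*=\max_{v\in V'}\varphi(b,v)$, which is nonnegative by convexity. Lemma 2 applied to $\varphi(\cdot,b)$ gives $\varphi(w,b)\le800n^{3/2}d^*$. Since $s_1$ was the smallest number returned in step 3, $s_1d^*\le N\Delta$. Hence
$$s_1\varphi(w,b)\le800n^{3/2}N\Delta.\tag{4}$$

*The anchor beats $w$ by a margin comparable to its own error.* Put $d=\varphi(a,w)$. Since $y^*\in D$, we have $-2n\le A_j(y^*)\le1$. So the segment from $w$ to $y^*$ meets $\{A_j=1\}$ at a point $(1-\lambda)w+\lambda y^*$ with $\lambda\ge\nu/(16n)$. By (I2) and continuity, this point does not beat $a$. Concavity gives $0\ge-(1-\lambda)d+\lambda G(a)$, and so
$$0<G(a)\le160n^2d.\tag{5}$$

*The anchor has little weight in $m_s$.* We claim that $sd\le801n^{3/2}N\Delta$. Lemma 4 gives $s_2d\le N\Delta$, so we may assume $s>s_2$. Then $s_2<1$, and $z=(1-s_2)x+s_2a$ beats $w$. With $\alpha=(1-s)(1-s_1)/(1-s_2)\in[0,1]$, we have the convex combination
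$$m_s=\alpha z+(1-s)s_1b+(s-\alpha s_2)a.$$
Since $w$ beats $m_s$, convexity and (4) give
$$0<\varphi(w,m_s)\le800n^{3/2}N\Delta-(s-s_2)d,$$
which proves the claim.

Now $\varphi(y,x')\le0$, so $\varphi(y,m_s)\le sG(a)$. By (5) and the claim, $\varphi(y,m_t)=O(n^{7/2}N\Delta)$. The point $y$ is either $b$ or the midpoint of $b$ and a point of $V$, and every point of $V$ beats $m_t$. Hence $\varphi(b,m_t)\le2\varphi(y,m_t)$. Finally, (3) gives
$$G(m_t)=O(n^5N\Delta)=O(n^9\ell\Delta).$$
The algorithm never uses the value of $\Delta$. This proves Theorem 4, and with it Theorem 2. ∎

### 5.4 Proof of Theorem 5

Tests are now exact, and $L=8/\epsilon$. Call a point *$\eta$-good* if $G\le\eta$ there, and call a set $\eta$-good if it contains such a point. Put $\eta_0=(\epsilon/(Cn))^{10}$. We always take $\eta\le\eta_0$, so a single factor of $\eta$ absorbs each of the constants, powers of $n$, and factors $L$ and $N$ below. To *halt* means to end the whole algorithm with an $\eta_0$-good point.

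Finding a strong challenger to one candidate costs about $n^2$ tests, and a cutting-plane method visits about $n$ candidates. We save a factor of almost $n$ by looking for a single challenger to many candidates. If there is none, their convex hull is good, and it has lower dimension.

**Lemma 7 (search).** *There is a procedure that receives up to $n$ points of $K$, one at a time. After each point it halts, or collapses, or answers with a point $y$.*

* *If it collapses, the convex hull of the points received is $\eta$-good.*
* *If it answers $y$, then $\varphi(y,x)\ge\eta^7G(y)$ for every point $x$ received so far. If the latest point is the centroid of a convex set $P\subset K$, the procedure can also supply a cut of $P$ such that $\varphi(y,z)\ge\eta^{14}G(y)$ for every removed $z\in P$.*

*The expected total cost is $O(n^2\log^2(1/\eta))$ tests.*

*Proof.* All probes use resolution $\zeta=\eta^9$. Whenever Lemma 3 returns a pair $(y,a)$, we test the pair itself. If it is tied, then $G(y)=0$ by Lemma 2 and we halt. Otherwise, by concavity, every interior point of $W(y)$ beats $y$.

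The procedure keeps a body $Q$, initially $K$, which is not reset between inputs. It collapses as soon as the ellipsoid $\{\|z-c_Q\|_Q\le1\}$ has a semi-axis shorter than $\eta^2$. Until it collapses or answers, it repeats the following round.

Apply Lemma 3 to the cube of half-side $\eta^3$ about $c_Q$. This gives $y,a$ with $B(a,\eta^4)\subset W(y)$, and Lemma 2 gives $\varphi(a,y)\ge\eta^5G(y)$. For each point $x$ received, test $y$ against $x^a=(1-\eta^2)x+\eta^2a$.

*Suppose $y$ beats every $x^a$.* By convexity, $\varphi(y,x)\ge\eta^2\varphi(a,y)\ge\eta^7G(y)$, and we answer $y$. If the latest point $x$ is $c_P$, call $\mathrm{Probe}(P,x,y,a)$. It cannot return a number $s\le N\zeta<\eta^2$, since then $x^a$ would beat $y$. So it returns a cut, and removed points satisfy $\varphi(y,z)>\zeta\varphi(a,y)\ge\eta^{14}G(y)$.

*Suppose some $x^a$ lies in $W(y)$.* Then the ball of radius $\eta^6$ about $(1-\eta^2)x^a+\eta^2a$ lies in $W(y)$, and within distance $5n\eta^2$ of $x$. Apply Lemma 3 to the concentric cube of half-side $\eta^7$. This gives $\tilde x,\tilde a$ such that $\tilde x$ beats $y$ and $B(\tilde a,\eta^8)\subset W(\tilde x)$.

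Call $\mathrm{Probe}(Q,y',\tilde x,\tilde a)$ with $y'=y+\eta^3(y-\tilde a)$. This is allowed because $\|y'-c_Q\|_Q\le3n\eta$. The probe cannot return $s\le N\zeta<\eta^3/2$, since $y$ would then lie between two points that beat $\tilde x$. So it returns a cut, which we apply to $Q$. The cut keeps $Q\cap W(\tilde x)$. As $5nL\eta^2\le\eta/2$, it keeps every $w\in Q$ with $\varphi(w,x)\ge\eta/2$.

To justify collapsing, suppose that the hull of the points received is not $\eta$-good. By the minimax theorem, some $y^*$ has $\varphi(y^*,x)>\eta$ for all of them. Then $\varphi(\cdot,x)\ge\eta/2$ on $(1-\frac\eta4)y^*+\frac\eta4K$, so this set remains in $Q$. It contains a ball of radius $\eta/4>2n\eta^2$, and by Lemma 1 there is no collapse.

Finally, $Q$ contains a ball of radius $\eta^2$ until it collapses. So there are $O(n\log(1/\eta))$ rounds in all, each of expected cost $O(n\log(1/\eta))$. ∎

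**Lemma 8 (dimension reduction).** *Let $S\subset K$ be an $\eta^{23}$-good compact convex set of dimension $k\ge1$, let $1\le h\le n$, and put $m=\lceil Ck\log(1/\eta)\rceil$. Unless a search halts, the following hold.*

*(a) At most $\lceil m/h\rceil$ searches find either at most $h$ points whose hull is $\eta$-good, or $m$ points one of which is $\eta^8$-good.*

*(b) At most $2\lceil m/h\rceil$ searches find at most $\max\{h,\lceil m/h\rceil\}$ points whose hull is $\eta$-good.*

*Proof.* Start with $P=S$. Repeat $m$ times: give $c_P$ to a search, record its answer, and apply its cut to $P$. Begin a fresh search after every $h$ points. If a search collapses, both claims hold.

Otherwise let $x\in S$ be $\eta^{23}$-good. Every point of $(1-\eta^{23})x+\eta^{23}S$ is $\eta^{22}$-good. Since $(3/4)^m<\eta^{23k}$, some cut removed a point $z$ of this set. The corresponding answer $y$ satisfies $G(y)\le\eta^{-14}G(z)\le\eta^8$. This proves (a).

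For (b), divide the answers into $\lceil m/h\rceil$ groups of size at most $h$, and give each group to a fresh search. If none collapses, keep the last answer of each search. The search whose group contains $y$ has an $\eta$-good last answer. ∎

Lemma 8(a) may leave a list without telling us which entry is good. We cannot estimate $G$, and the winner of a comparison may have the larger error. The next lemma merges two entries into a new point that is nearly as good as the better one. Its bisections are an algorithmic form of the connectedness argument in proofs of Sion's minimax theorem [18].

**Lemma 9 (merging).** *Given $x_0,x_1\in K$ and $\xi\le\eta_0$, with $O(\log(1/\xi))$ searches at $\eta=\eta_0$, each followed by $O(n)$ tests, we either halt or find a point $y$ with*
$$G(y)\le\eta_0^{-23}\min\{G(x_0),G(x_1)\}+\xi.$$

*Proof.* Write $\eta=\eta_0$. We use two subroutines.

*Partners.* Given $z$, run a search on $z$ alone. If it collapses, halt with $z$. Otherwise it answers a point $w$ with $\varphi(w,z)\ge\eta^7G(w)$. The points $w\pm\eta^9e_i$ lie in the body $Q$ of that search, and we test them against $z$. If one fails to beat $z$, then $\varphi(w,z)\le L\eta^9$, so $G(w)\le\eta$ and we halt. Otherwise Lemma 2 shows that
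$$\varphi(w,z)\ge\eta^{10}\max\{G(w),G(z)\}.$$
We call $w$ the *partner* of $z$.

*Labels.* Call $y$ *admissible* if $\varphi(y,z)\ge\eta^{10}G(y)-\eta^{12}$ for some $z\in[x_0,x_1]$. Given an admissible $y$, find its partner $w$, and test $y$ against $(1-\eta^{13})x_j+\eta^{13}w$ for $j=0,1$.

If $y$ beats neither point, convexity and the Lipschitz bound give $\varphi(y,\cdot)\le\eta^{12}$ on $[x_0,x_1]$. Then $G(y)\le2\eta^2$ and we halt. If $y$ beats the point with index $j$, then $\varphi(y,x_j)\ge\eta^{13}\varphi(w,y)\ge\eta^{23}G(y)$. In this case we give $y$ the label $j$, which certifies
$$G(y)\le\eta^{-23}G(x_j).\tag{6}$$

Now we merge. The partner of $x_j$ satisfies (6), and we give it the label $j$. The partner of any point of $[x_0,x_1]$ is admissible. So bisection on this segment finds $z_0,z_1$ with $\|z_0-z_1\|\le\eta^{13}$ whose partners $w_0,w_1$ have labels $0$ and $1$.

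The concave function $\varphi(\cdot,z_0)-\eta^{10}G$ is at least $-\eta^{12}$ at both partners. Hence every point of $[w_0,w_1]$ is admissible. A second bisection, on this segment, finds points with labels $0$ and $1$ at distance at most $\xi/L$. Since $G$ is $L$-Lipschitz, (6) shows that either point satisfies the lemma. ∎

**The algorithm.** Let $q=\lceil\sqrt{\log_2n}\,\rceil$, $\Lambda=C'\log^2(1/\eta_0)$ and $\xi=e^{-\Lambda}$, where $C'$ is a large constant. Define $\eta_{q+1}=\xi$ and $\eta_i=\eta_{i+1}^{23}$ for $1\le i\le q$. Then $\log(1/\eta_i)\le23^q\Lambda$ for each of these indices.

Start from $S_0=K$, which contains $x^*$. For $i=1,\dots,q$, apply Lemma 8(b) to $S_{i-1}$ with $\eta=\eta_i$ and $h=\lceil2^{-q}\dim S_{i-1}\rceil$. Let $S_i$ be the resulting hull, which is $\eta_i$-good. If it is a single point, halt. Each stage uses $2^{O(q)}\Lambda$ searches, and
$$\dim S_i\le\max\{2^{-q}\dim S_{i-1},\ 2^{O(q)}\Lambda\}.$$
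Since $2^{q^2}\ge n$, we obtain $\dim S_q\le2^{O(q)}\Lambda$.

Next apply Lemma 8(a) to $S_q$ with $\eta=\xi$ and $h=1$. This gives either a $\xi$-good point, or a list of $m\le2^{O(q)}\Lambda^2$ points that contains one. Merge the list along a balanced binary tree, using Lemma 9. Along the path from the good leaf to the root, the bound on $G$ grows by a factor of at most $\eta_0^{-24}$ per level. The depth is $O(q+\log\Lambda)$, so for large $C'$ the root has $G\le\eta_0\le\epsilon/2$.

The $q$ stages cost $n^22^{O(q)}\Lambda^3$ tests. Building and merging the list cost $n^22^{O(q)}\Lambda^4$ tests. As $\Lambda=O(\log^2(n/\epsilon))$, this proves Theorem 5, and with it Theorem 3. ∎

## 6 Conclusion

Convexity and boundedness of the preference are enough for the rate $T^{-1/(2(\kappa-1))}$. Smoothness, strong convexity, the absence of constraints and the existence of an objective function can all be dropped. Under bounded noise, dropping the objective function also leaves the quadratic dependence on the dimension unchanged, up to a factor $n^{o(1)}$.

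Several questions remain. For $\kappa>1$ our power of $n$ is large, and we do not know whether intransitivity raises the optimal power. For $\kappa=1$ it is natural to ask whether $O(n^2\log(n/\epsilon))$ comparisons suffice. Finally, both algorithms use exact centroids and are designed to save queries. A practical method with the same guarantees would be valuable.

## A Proof of Lemma 4

Put $d=\varphi(a,y)$ and $N_0=N/32$. If a point of $(1-\zeta)a+\zeta K$ is not seen to beat $y$, convexity gives $-\Delta\le-(1-\zeta)d+\zeta$, and so
$$d\le4\Delta.\tag{7}$$
The probe first tests $a$ and the $2n$ points $(1-\zeta)a\pm\zeta e_i$ against $y$. If one of them is not seen to beat $y$, it returns $s=1$, which is valid by (7).

Otherwise $d>0$. For $z\in K$ define
$$z_t=\frac{z+ta}{1+t},\qquad g(z)=\min\{t\ge0:z_t\in W(y)\}.$$
The function $g$ is finite. It is convex, because its epigraph is $\{(z,t):t\ge0,\ z+ta\in(1+t)W(y)\}$. It vanishes on $W(y)$, and $g(\pm e_i)\le1/\zeta$ by the initial tests. Hence $g\le\zeta$ on $Z$. Also, if $g(z)>\zeta$, then $y$ beats $z_\zeta$, so $\varphi(y,z)>\zeta d$. For outcome (i) it is therefore enough that the cut keep every point in the stated range with $g\le\zeta$.

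### A.1 Evaluating $g$

Fix a precision $\sigma\in[\zeta,1/N_0]$. Use the grid $t_j=(1+\sigma/3)^j-1$ for $0\le j\le j^*$, where $j^*$ is the first index with $t_{j^*}\ge1/\zeta$. To evaluate $g$ at $z$, proceed as follows.

1. If $z$ is seen to beat $y$, return the interval $[0,0]$.
2. If $z_{t_{j^*}}$ is not seen to beat $y$, *fail*.
3. Bisect to find $j$ such that $z_{t_{j+1}}$ is seen to beat $y$ and $z_{t_j}$ is not. If $j=0$, return $[0,t_1]$.
4. If $y$ is seen to beat $z_{t_{j-1}}$, return $[t_{j-1},t_{j+1}]$. Otherwise *fail*.

This takes $O(\ell)$ tests. A returned interval $[g^-,g^+]$ contains $g(z)$, the point $z_{g^+}$ beats $y$, and
$$g^+-g^-\le\sigma(1+g^-),\qquad g^+\le3/\zeta.\tag{8}$$

Every failure implies
$$\sigma d\le8\Delta.\tag{9}$$
In step 2 this follows from (7). In step 4 we have $z_{t_j}=(1-\lambda)z_{t_{j-1}}+\lambda a$ with $\lambda=\sigma/(3+\sigma)\ge\sigma/4$, so $-\Delta\le\varphi(y,z_{t_j})\le\Delta-\lambda d$.

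Under the hypotheses of the last sentence of Lemma 4, the initial tests pass and no evaluation fails. Step 2 is excluded by hypothesis, and failure in step 4 would give $0\le-\lambda d$.

### A.2 From evaluations to a cut

Suppose $g(x)\ge N_0\sigma$. Use coordinates on the affine hull of $S$ in which $\|\cdot\|_S$ is the standard norm, with basis vectors $u_i$. Let
$$r=\frac1{40\sqrt n},\qquad \rho=\frac{c_1}{n},\qquad h=\frac{c_2}{n^{5/2}\ell}.$$
Here $c_1$ is small, $c_2$ is small in terms of $c_1$, and the constant in $N$ is large in terms of both.

An *attempt* draws $p$ uniformly from the cube of half-side $r$ about $x$, and evaluates $g$ at $p$ and at each $p\pm hu_i$. All these points lie in $S$. If no evaluation fails, put $\gamma=g^-(p)$ and
$$v_i^+=\frac{g^+(p+hu_i)-\gamma}{h},\qquad v_i^-=\frac{\gamma-g^+(p-hu_i)}{h}.$$
The attempt is *accepted* if
$$\gamma\ge\frac{N_0\sigma}2\qquad\text{and}\qquad\|v^+-v^-\|\le\frac{\|v^+\|+\gamma}{100n}.\tag{10}$$

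*An accepted attempt gives a cut.* Let $v$ be a subgradient at $p$ of the restriction of $g$ to the affine hull. Then $v^-\le v\le v^+$ coordinatewise. Suppose that $g(z)\le\zeta$ and $\|z-c_S\|\le4n$. Then $\langle v,z-p\rangle\le-\gamma/2$ and $\|z-p\|\le5n$, so
$$\langle v^+,z-p\rangle\le-\frac\gamma2+\frac{\|v^+\|+\gamma}{20}<\frac{\|v^+\|}{20}.$$
Since $\|p-c_S\|\le1/20$, every such $z$ lies in
$$H=\{z:\langle v^+,z-c_S\rangle\le\|v^+\|/10\}.$$
If $v^+\neq0$, this is a cut by Lemma 1. If $v^+=0$, there is no such $z$, and any halfspace through $c_S$ will do.

*With probability at least $1/4$, an attempt is accepted or contains a failure.* Let $D_i^+$ and $D_i^-$ be the exact forward and backward difference quotients of $g$ at $p$ with step $h$. Let $\chi(t)=\operatorname{arsinh}(t/\sigma)$ for $|t|\le3/(\zeta h)$, extended by constants outside this interval. Then $\chi$ is nondecreasing and $|\chi|=O(\ell+\log(1/h))$.

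The quotient $D_i^+$ is nondecreasing in $p_i$, and $D_i^-$ is its translate by $h$. Integrating over $p_i$ gives
$$\mathbb E\big[\chi(D_i^+)-\chi(D_i^-)\big]\le\frac hr\,\sup|\chi|.$$
By Markov's inequality and the choice of $h$, with probability at least $3/4$ all these nonnegative differences are at most $\rho$. By convexity and the symmetry of the cube, $g(p)\ge g(x)\ge N_0\sigma$ with probability at least $1/2$.

Suppose both events hold and no evaluation fails. By (8), the quotients lie in the interval where $\chi$ is not truncated. The mean value theorem for $\sinh$ then gives
$$0\le D_i^+-D_i^-\le3\rho\,(|D_i^+|+\sigma).$$
Moreover $\sigma(1+g(p))\le2g(p)/N_0$. So (8) gives $\gamma\ge g(p)/2$ and
$$|v_i^\pm-D_i^\pm|\le\frac{4g(p)}{N_0h}+\sigma|D_i^\pm|.$$
Each of $\rho$, $\sigma$ and $\sqrt n/(N_0h)$ is at most $c_1/n$, and $\sqrt n\,\sigma\le g(p)$. Hence both $\|v^+-v^-\|$ and $\|v^+-D^+\|$ are at most $O(c_1/n)\,(\|D^+\|+\gamma)$. For small $c_1$ this implies (10).

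### A.3 The probe

Take $\sigma=\zeta,2\zeta,4\zeta,\dots$ in turn, for as long as $\sigma\le1/N_0$. At each precision, evaluate $g(x)$.

* If $g^-(x)<N_0\sigma$, return $s=g^+(x)/(1+g^+(x))$.
* Otherwise make attempts until one is accepted, and return its cut.

As soon as any evaluation fails, pass to the next precision. If the precisions are exhausted, return $s=1$.

Suppose a number $s$ is returned at precision $\sigma$. Then $(1-s)x+sa$ beats $y$, and $s\le2N_0\sigma$ by (8). Either $\sigma=\zeta$, or a failure occurred at precision $\sigma/2$. In both cases $\sigma d\le16\Delta$, using (9) in the second. Hence $sd\le N\Delta$.

Suppose the precisions are exhausted. Then either $\zeta>1/N_0$, or a failure occurred at some $\sigma>1/(2N_0)$. In both cases $d\le N\Delta$, so $s=1$ is valid.

There are $O(\ell)$ precisions. Each needs at most four attempts in expectation, and each attempt costs $O(n\ell)$ tests. Under the hypotheses of the last sentence of the lemma, at most the first precision is used. The expected cost is then $O(n\ell)$, and $s\le N\zeta$. ∎
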